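# Toeplitz generalized inverses of rank-deficient Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a complex $m\times n$ Toeplitz matrix $T$ of rank $r$, with $1\le r<n\le m$, admits a Toeplitz matrix $X$ with $TXT=T$. Apart from an exceptional case of circulant type, which we also settle, this happens exactly when the second characteristic polynomial of $T$ can be chosen with a prescribed gap in its coefficients. Every $T$ of rank $r$ has such an inverse if and only if $2r\le n+2$ when $m=n$, and if and only if $2r\le n+1$ when $m>n$. A generic $T$ of rank $r$ has one if and only if $3r\le 2n+2$. For a generic square $T$ in this range, the possible ranks of $X$ are exactly the integers from $\max\{r,\lceil 3(r-1)/2\rceil\}$ to $n$.

**Keywords:** Toeplitz matrix, Generalized inverse, Characteristic polynomial, Bezoutian, Generic rank

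**2020 MSC:** 15B05, 15A09

## 1. Introduction

Consider a Toeplitz matrix $T=(a_{i-j})\in\mathbb C^{m\times n}$, with rows and columns numbered from $0$. A matrix $X\in\mathbb C^{n\times m}$ is a $\{1\}$-inverse of $T$ if
$$TXT=T,$$
and a $\{1,2\}$-inverse if also $XTX=X$. The ranks of the $\{1\}$-inverses are all the integers from $\operatorname{rank}T$ to $\min\{m,n\}$, and the $\{1,2\}$-inverses are those of least rank [3].

For nonsingular $T$, it is classical that $T^{-1}$ is Toeplitz exactly when $T$ is triangular or an $\alpha$-circulant; see Huang and Cline [12] and Greville [7]. In 1974, Cline, Plemmons and Worm [5] studied generalized inverses of singular $\alpha$-circulants. Bensliman, Yagoub and Toumache [4] determined when a product of two rectangular Toeplitz matrices is Toeplitz, which is the relevant condition for one-sided inverses.

For general rank-deficient Toeplitz matrices, the known structured generalized inverses lie in larger classes. Heinig and Hellinger [9] described the Moore-Penrose inverse of a square Toeplitz matrix by Bezoutians, and Adukov [1] built generalized inverses of block Toeplitz matrices from their essential polynomials. Recently, Ban and Hu [2] used the first characteristic polynomial to construct a $\{1,2\}$-inverse of every rank-deficient Toeplitz matrix, and obtained the Moore-Penrose inverse from it. In general, none of these inverses is Toeplitz.

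In this paper, we ask whether the freedom in the choice of a $\{1\}$-inverse can be used to make it Toeplitz, and how small its rank can then be. We know of no earlier treatment of this question for general rank-deficient Toeplitz matrices.

We first give a necessary and sufficient condition in terms of the two characteristic polynomials, see Theorem 2.2, and an explicit formula, see Corollary 2.3. For matrices of rank $r$ with $1\le r<n\le m$, we then obtain the following sharp thresholds, see Theorems 2.4 and 3.1 and Corollary 3.5.

| Property | Holds if and only if |
|---|---|
| Every $T$ has a Toeplitz $\{1\}$-inverse ($m=n$) | $2r\le n+2$ |
| Every $T$ has a Toeplitz $\{1\}$-inverse ($m>n$) | $2r\le n+1$ |
| A generic $T$ has a Toeplitz $\{1\}$-inverse ($m\ge n$) | $3r\le 2n+2$ |
| A generic $T$ has a Toeplitz $\{1\}$-inverse of rank $\rho$ ($m=n$, $r\le\rho<n$) | $2\rho\ge 3(r-1)$ |
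| A generic $T$ has a Toeplitz $\{1,2\}$-inverse ($m=n$) | $r\le 3$ |

Thus the Toeplitz structure, which inversion almost always destroys, can always be kept under generalized inversion when the rank is at most about half the smaller dimension. For a generic square matrix of rank at least four, it cannot be kept together with the equation $XTX=X$, however large the matrix is.

Section 2 contains the criterion and the thresholds for all matrices. Section 3 treats generic matrices and the ranks of their Toeplitz $\{1\}$-inverses. Examples follow in Section 4, and conclusions in Section 5.

## 2. Toeplitz $\{1\}$-inverses of rank-deficient Toeplitz matrices

In this section, we characterize the rank-deficient Toeplitz matrices that have a Toeplitz $\{1\}$-inverse. We begin with the facts that we need about characteristic polynomials.

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$, with $\mathcal P_k=\{0\}$ for $k<0$. A nonzero $f\in\mathcal P_k$ is said to have a zero of order $k-\deg f$ at $\infty$. It thus has exactly $k$ zeros in $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$, and common zeros are always taken in $\widehat{\mathbb C}$. We identify $\mathcal P_j\otimes\mathcal P_k$ with the polynomials of degree at most $j$ in $z$ and at most $k$ in $w$.

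Throughout, $T=(a_{i-j})\in\mathbb C^{m\times n}$ has rank $r$, where $1\le r<\min\{m,n\}$, and $d=m+n-r$. Define a linear functional $\ell$ on $\mathcal P_{m+n-2}$ by $\ell(z^k)=a_{m-1-k}$. If $J_m$ is the flip matrix, then
$$H=J_mT=\big(\ell(z^{i+j})\big)$$
is a Hankel matrix. Put
$$\mathcal A_k=\{f\in\mathcal P_k:\ \ell(f\,\mathcal P_{m+n-2-k})=0\},\qquad 0\le k\le m+n-1 .$$
The kernel structure theorem (see [10], or [13, Section 1.3] in the language of binary forms) states that there are $p\in\mathcal P_r$ and $q\in\mathcal P_d$ without common zeros such that
$$\mathcal A_k=p\,\mathcal P_{k-r}+q\,\mathcal P_{k-d}\quad\text{for all these }k. \tag{2.1}$$
The polynomial $p$ is unique up to a scalar and is called the *first characteristic polynomial* of $T$. Every element of $\mathcal A_d\setminus p\mathcal P_{d-r}$ is called a *second characteristic polynomial*. These elements are the polynomials $\alpha q+pf$ with $\alpha\ne0$ and $f\in\mathcal P_{d-r}$.

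Conversely, any $p\in\mathcal P_r$ and $q\in\mathcal P_d$ without common zeros are the characteristic polynomials of a Toeplitz matrix of rank $r$, which is unique up to a scalar. Indeed, $p\mathcal P_{d-2}\oplus q\mathcal P_{r-2}$ is a hyperplane in $\mathcal P_{m+n-2}$, so it determines $\ell$ up to a scalar. The resulting matrix has rank at most $r$, because it annihilates $p\mathcal P_{n-1-r}$. If its rank were smaller, (2.1) would make its first characteristic polynomial a common factor of $p$ and $q$.

We identify $Y=(Y_{ij})\in\mathbb C^{n\times m}$ with $Y(z,w)=\sum Y_{ij}z^iw^j$, and consider representations
$$(z-w)Y(z,w)=p(z)\varphi(z,w)-\psi(z,w)p(w),\qquad \varphi\in\mathcal P_{n-r}\otimes\mathcal P_m,\quad \psi\in\mathcal P_n\otimes\mathcal P_{m-r}. \tag{2.2}$$
In any such representation, $\varphi(z,z)=\psi(z,z)\in\mathcal P_d$. The following lemma is a rank-deficient form of the classical fact that the inverse of a Hankel matrix is a Bezoutian [11].

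**Lemma 2.1.** *If $HYH=\chi H$ for a scalar $\chi$, then $Y$ has a representation (2.2). Given any representation (2.2), we have $HYH=\chi H$ for some $\chi\neq0$ if and only if $g(z)=\varphi(z,z)$ is a second characteristic polynomial of $T$. In that case, if $p$ is monic of degree $r$, then $\chi=\ell(z^{r-1}g \bmod p)$.*

*Proof.* The equation $HYH=\chi H$ means that
$$(\ell\otimes\ell)\big(f_1(z)Y(z,w)f_2(w)\big)=\chi\,\ell(f_1f_2),\qquad f_1\in\mathcal P_{m-1},\quad f_2\in\mathcal P_{n-1}.$$
Consider the invertible substitutions
$$\sigma:\mathcal P_k\to\mathcal P_k,\qquad (\sigma f)(z)=(1+tz)^kf\Big(\frac z{1+tz}\Big). \tag{2.3}$$
They respect products, and $\sigma\otimes\sigma$ fixes $z-w\in\mathcal P_1\otimes\mathcal P_1$. Hence the first two assertions are unchanged if we apply $\sigma$ to all polynomials and replace $\ell$ by $\ell\circ\sigma^{-1}$. For a suitable $t$ we have $\deg\sigma p=r$. We may therefore assume that $p$ is monic of degree $r$.

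Now $\ell$ induces a functional on $R=\mathbb C[z]/(p)$. The form $\ell(f_1f_2)$ on $R$ is nondegenerate, since $\operatorname{rank}H=r$. For a polynomial $F(z,w)$, define
$$K_F:R\to R,\qquad K_Ff=\ell_w\big(F(z,w)f(w)\big),$$
where $\ell_w$ is $\ell$ acting in the variable $w$. By nondegeneracy, $K_F=0$ if and only if $F=0$ in $R\otimes R$. Likewise, $HYH=\chi H$ if and only if $K_Y=\chi I$.

The kernel of $\mathcal P_n\otimes\mathcal P_m\to R\otimes R$ is $p\mathcal P_{n-r}\otimes\mathcal P_m+\mathcal P_n\otimes p\mathcal P_{m-r}$, and
$$K_{(z-w)Y}f=zK_Yf-K_Y(zf).$$
So a representation (2.2) exists if and only if $K_Y$ commutes with multiplication by $z$. Equivalently, $K_Y$ is multiplication by $K_Y1$. This proves the first assertion.

Suppose that (2.2) holds, and write
$$\pi(z,w)=\frac{p(z)-p(w)}{z-w}=\sum_{j=0}^{r-1}\pi_j(z)w^j,$$
where $\pi_j$ is monic of degree $r-1-j$. Then
$$Y=\pi\varphi+p(w)\frac{\varphi-\psi}{z-w}.$$
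In $R\otimes R$ we have $(z-w)\pi=0$, and hence $Y=\pi(z,w)g(w)$. Therefore
$$K_Y1=\sum_{j=0}^{r-1}\ell(z^jg)\,\pi_j .$$
This is a nonzero constant if and only if $\ell(z^jg)=0$ for $j\le r-2$ and $\ell(z^{r-1}g)\ne0$. These conditions say that $g\in\mathcal A_d$ and $g\neq0$ in $R$. The constant is then $\ell(z^{r-1}g)$. ∎

Let $\mathcal U_k=\operatorname{span}\{1,z^k\}$ and
$$\mathcal C_k=\{c\in\mathcal P_{k-r}:\ pc\in\mathcal U_k\}.$$
We call $p$ *$k$-cyclic* if $\mathcal C_k\ne\{0\}$. This means that either $\deg p=r$ and $p$ divides $z^k-\alpha$ for some $\alpha\in\mathbb C$, or $p$ is constant.

**Theorem 2.2.** *Let $T\in\mathbb C^{m\times n}$ be a Toeplitz matrix of rank $r$, $1\le r<\min\{m,n\}$, with first characteristic polynomial $p$. Then $T$ has a Toeplitz $\{1\}$-inverse if and only if it has a second characteristic polynomial $q=\sum q_jz^j$ satisfying both of the following conditions:*

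*(i) $p$ is $n$-cyclic, or $q_j=0$ for $n-r<j<m$;*

*(ii) $p$ is $m$-cyclic, or $q_j=0$ for $m-r<j<n$.*

*Proof.* Put $Y=XJ_m$. Then $TXT=T$ if and only if $HYH=H$, and $X$ is Toeplitz if and only if $Y$ is Hankel. For $0<i<n$ and $0<j<m$, the coefficient of $z^iw^j$ in $(z-w)Y$ is $Y_{i-1,j}-Y_{i,j-1}$. Thus $Y$ is Hankel if and only if
$$(z-w)Y\in\mathcal U_n\otimes\mathcal P_m+\mathcal P_n\otimes\mathcal U_m .$$

For $k=m,n$, let $\mathcal I_k=p\mathcal P_{k-r}$, so that $\mathcal U_k\cap\mathcal I_k=p\,\mathcal C_k$. Choose a basis of $\mathcal P_k$ that contains bases of $\mathcal U_k$ and of $\mathcal I_k$. Comparing tensor products of basis vectors gives
$$
\begin{aligned}
&(\mathcal U_n\otimes\mathcal P_m+\mathcal P_n\otimes\mathcal U_m)\cap(\mathcal I_n\otimes\mathcal P_m+\mathcal P_n\otimes\mathcal I_m)\\
&\qquad=\mathcal I_n\otimes\mathcal U_m+p\,\mathcal C_n\otimes\mathcal P_m+\mathcal U_n\otimes\mathcal I_m+\mathcal P_n\otimes p\,\mathcal C_m .
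\end{aligned}
$$
Hence a Hankel matrix that has a representation (2.2) has one with
$$\varphi\in\mathcal P_{n-r}\otimes\mathcal U_m+\mathcal C_n\otimes\mathcal P_m,\qquad \psi\in\mathcal U_n\otimes\mathcal P_{m-r}+\mathcal P_n\otimes\mathcal C_m. \tag{2.4}$$
Conversely, every pair (2.4) with $\varphi(z,z)=\psi(z,z)$ defines a Hankel matrix $Y$ through (2.2). By Lemma 2.1, $T$ has a Toeplitz $\{1\}$-inverse if and only if some second characteristic polynomial belongs to both of the spaces
$$\mathcal P_{n-r}+z^m\mathcal P_{n-r}+\mathcal C_n\mathcal P_m,\qquad \mathcal P_{m-r}+z^n\mathcal P_{m-r}+\mathcal C_m\mathcal P_n .$$

If $\mathcal C_n=\{0\}$, membership in the first space is the gap condition in (i). If $0\ne c\in\mathcal C_n$, choose $\tau\in\mathcal U_m$ having no common zero with $c$. The map $(f_1,f_2)\mapsto\tau f_1+cf_2$ on $\mathcal P_{n-r}\times\mathcal P_m$ has a one-dimensional kernel, so its image has dimension $d+1$. The first space is then all of $\mathcal P_d$. The second space gives (ii) in the same way. ∎

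Since transposition preserves the Toeplitz structure, we assume from now on that $m\ge n$. The gap condition in (i) then implies the one in (ii). It says that
$$q=u+z^mv,\qquad u,v\in\mathcal P_{n-r}. \tag{2.5}$$
To obtain the inverse, one changes the sign of the upper part of $q$ and multiplies by $p$.

**Corollary 2.3.** *Let $m\ge n$, and let $T$ as in Theorem 2.2 have a second characteristic polynomial of the form (2.5). Write*
$$p\,(u-z^mv)=\sum_k s_kz^k,\qquad X_0=(s_{m+i-j})\in\mathbb C^{n\times m}. \tag{2.6}$$
*Then $\chi=\operatorname{tr}(TX_0)/r$ is nonzero, and $X_0/\chi$ is a Toeplitz $\{1\}$-inverse of $T$. If $m=n$ and $p$ is not $n$-cyclic, then every Toeplitz $\{1\}$-inverse of $T$ equals $X_0$ for some second characteristic polynomial (2.5).*

*Proof.* Take $\varphi=u(z)+v(z)w^m$ and $\psi=u(w)+z^nw^{m-n}v(w)$. They define a Hankel matrix $Y=(y_{i+j})$ with
$$(z-w)Y=(pu)(z)+(pv)(z)w^m-(pu)(w)-z^nw^{m-n}(pv)(w). \tag{2.7}$$
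Comparing the coefficients of $z^iw^0$ for $0<i<n$ and of $z^nw^j$ for $0\le j<m$ gives $y_k=s_{k+1}$. Thus $Y=X_0J_m$, and Lemma 2.1 gives $TX_0T=\chi T$ for some $\chi\ne0$. The matrix $TX_0/\chi$ is idempotent of rank $r$, so its trace is $r$.

If $m=n$ and $\mathcal C_n=\{0\}$, then (2.4) reads $\varphi=u(z)+v(z)w^n$ and $\psi=\tilde u(w)+z^n\tilde v(w)$. All four polynomials have degree less than $n$, so $\varphi(z,z)=\psi(z,z)$ forces $\tilde u=u$ and $\tilde v=v$. This proves the last assertion. ∎

We next determine the ranks for which the criterion always holds.

**Theorem 2.4.** *Let $1\le r<n\le m$. Every complex $m\times n$ Toeplitz matrix of rank $r$ has a Toeplitz $\{1\}$-inverse if and only if*
$$2r\le n+2\quad\text{when } m=n,\qquad\qquad 2r\le n+1\quad\text{when } m>n .$$

*Proof.* Assume the inequality. If $m=n$ and $p$ is $n$-cyclic, Theorem 2.2 applies at once, so we exclude this case. Choose a basis $\tau,\tau_1$ of $\mathcal U_m$ such that $\tau$ has no common zero with $p$. It suffices to prove
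$$\tau\mathcal P_{n-r}+\tau_1\mathcal P_{n-r}+p\mathcal P_{d-r}=\mathcal P_d, \tag{2.8}$$
because $q$ can then be brought to the form (2.5) by subtracting a multiple of $p$.

After applying (2.3) to $p$, $\tau$ and $\tau_1$, we may assume that $\deg p=r$. Let $\theta=\tau_1/\tau\in R=\mathbb C[z]/(p)$. Then (2.8) says that $\mathcal P_{n-r}+\theta\mathcal P_{n-r}$ is all of $R$. This is clear if $n-r\ge r-1$.

In the remaining case, $m=n$ and $n-r=r-2$. The space $\mathcal P_{r-2}$ is a hyperplane in $R$, so (2.8) can fail only if $\theta\mathcal P_{r-2}\subseteq\mathcal P_{r-2}$. Then $\theta$ is a polynomial of some degree $j\le r-2$. If $j\ge1$, the product $\theta z^{r-1-j}$ has degree $r-1$, which is impossible. Hence $\theta$ is constant and $p$ divides $\tau_1-\theta\tau$. This is the excluded cyclic case.

Now assume that the inequality fails, so that $r\ge2$. Let $k=n-1$ if $m=n$, and $k=m$ if $m>n$. Choose a divisor $p$ of $z^k-1$ of degree $r$ that vanishes at $1$ and at $\zeta=e^{2\pi i/k}$. Since $\zeta^n\ne1$, it is not $n$-cyclic. Let $T$ have the characteristic polynomials $p$ and $z^{r-1}\in\mathcal P_d$.

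Every second characteristic polynomial of $T$ has a remainder of degree exactly $r-1$ modulo $p$. If $m=n$, a polynomial (2.5) is congruent to $u+zv$, which has degree at most $n-r+1<r-1$. If $m>n$, it is congruent to $u+v$, which has degree at most $n-r<r-1$. So condition (i) of Theorem 2.2 cannot hold. ∎

## 3. Ranks of Toeplitz $\{1\}$-inverses of generic rank-deficient Toeplitz matrices

In this section, we compute the dimension of the set of matrices that have a Toeplitz $\{1\}$-inverse. For square matrices, we then prescribe the rank of the inverse as well.

Let $1\le r<n\le m$, and let $\mathcal T_r$ be the set of $m\times n$ Toeplitz matrices of rank $r$. For $0\neq p\in\mathcal P_r$, the functionals on $\mathcal P_{m+n-2}$ that vanish on $p\mathcal P_{d-2}$ form a space of dimension $r$. These spaces form a vector bundle over the projective space of $\mathcal P_r$, and $\mathcal T_r$ is the bijective image of a nonempty Zariski open subset of this bundle. Hence $\mathcal T_r$ is irreducible of dimension $2r$. The $n$-cyclic polynomials form a one-dimensional family up to scalars, so the matrices with $n$-cyclic $p$ form a set of dimension at most $r+1$.

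A property holds for a *generic* $T\in\mathcal T_r$ if it holds on a nonempty Zariski open subset. All the sets considered below are constructible. Such a subset of $\mathcal T_r$ contains a generic $T$ if its dimension is $2r$, and misses a generic $T$ otherwise.

We write $x_+=\max\{x,0\}$, and we use three standard facts.

**(F1)** In an $s$-dimensional space of polynomials, those vanishing at $k$ generic points of $\mathbb C$ form a subspace of dimension $(s-k)_+$.

**(F2)** If $\Phi$ is a morphism on an irreducible variety $Z$, and some fibre has local dimension at most $k$ at some point, then $\dim\Phi(Z)\ge\dim Z-k$.

**(F3)** Under a morphism of smooth irreducible varieties, each component of the preimage of an irreducible subvariety of codimension $k$ has codimension at most $k$.

Let $\Omega$ be the set of triples $\omega=(p,u,v)\in\mathcal P_r\times\mathcal P_{n-r}^2$ for which $p$ and $q=u+z^mv$ have no common zero. Let $X(\omega)$ be the matrix (2.6). By Corollary 2.3, there is exactly one $T(\omega)\in\mathcal T_r$ that has the characteristic polynomials $p,q$ and has $X(\omega)$ as a $\{1\}$-inverse. The map $\omega\mapsto T(\omega)$ is a morphism, because $T(\omega)$ is the unique solution of the linear system
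$$\ell(p\mathcal P_{d-2})=0,\qquad\ell(q\mathcal P_{r-2})=0,\qquad\operatorname{tr}\big(TX(\omega)\big)=r.$$

Let $\Omega_1\subset\Omega$ be the subset on which $p$ is monic of degree $r$. It is open in an affine space of dimension $2n+2-r$. By the formula for $\chi$ in Lemma 2.1,
$$\omega,\tilde\omega\in\Omega_1,\quad T(\omega)=T(\tilde\omega)\quad\Longrightarrow\quad \tilde p=p,\quad \tilde q\equiv q\pmod p. \tag{3.1}$$

**Theorem 3.1.** *Let $1\le r<n\le m$. The matrices in $\mathcal T_r$ that have a Toeplitz $\{1\}$-inverse form a set of dimension $\min\{2r,\,2n+2-r\}$. In particular, a generic $T\in\mathcal T_r$ has a Toeplitz $\{1\}$-inverse if and only if $3r\le 2n+2$.*

*Proof.* By Theorem 2.2, the set consists of $T(\Omega)$ and some matrices with $n$-cyclic $p$. The latter contribute dimension at most $r+1$. Since $T(\alpha p,u/\alpha,v/\alpha)=T(p,u,v)$ for $\alpha\ne0$, we have $\dim T(\Omega)\le 2n+2-r$.

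Now take a monic $p$ with $r$ generic zeros. By (3.1) and (F1), the fibre in $\Omega_1$ through $(p,1,0)$ has dimension at most $(2n+2-3r)_+$. By (F2), $\dim T(\Omega_1)\ge\min\{2r,2n+2-r\}$. ∎

For the rest of this section, $m=n$. For $r\le\rho\le n$, let $\mathcal G_{r,\rho}$ be the set of $T\in\mathcal T_r$ that have a Toeplitz $\{1\}$-inverse of rank exactly $\rho$.

We first bound its dimension from below by deforming a circulant inverse. The computation uses the passage from Hankel to Loewner matrices, as in Fiedler [6].

**Lemma 3.2.** *If $1\le r\le\rho<n$, then $\dim\mathcal G_{r,\rho}\ge\min\{2r,\,2\rho+3-r\}$. Moreover, $\dim\mathcal G_{r,n}=\min\{2r,\,2n+2-r\}$.*

*Proof.* Let $\tau=z^n-1$. In place of $(u,v)$ we use the coordinates $(f,v)$ with $f=u+v$, and we put
$$q=f+\tau v,\qquad G=f-\tau v .$$
For $Y=X(\omega)J_n$, formula (2.7) becomes
$$(z-w)Y=(pf)(z)-(pf)(w)+(pv)(z)\tau(w)-\tau(z)(pv)(w).$$
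Hence, for distinct $n$th roots of unity $\zeta$ and $\eta$,
$$Y(\zeta,\eta)=\frac{(pG)(\zeta)-(pG)(\eta)}{\zeta-\eta},\qquad Y(\zeta,\zeta)=(pG)'(\zeta). \tag{3.2}$$
The $n\times n$ matrix with these entries is congruent to $Y$ by a Vandermonde matrix.

Let $k=n-\rho$, and let $c$ be a divisor of $\tau$ of degree $k$. Let $p=\prod_{i=1}^r(z-x_i)$ with $x_i^n\ne1$ for all $i$. Denote by $\omega_0\in\Omega_1$ the point with this $p$ and with $(f,v)=(0,c)$. At $\omega_0$, the matrix (3.2) is diagonal with entries $-p(\zeta)\tau'(\zeta)c(\zeta)$. Thus $X(\omega_0)$ has rank $\rho$.

For $\rho=n$, it follows that $X(\omega)$ is invertible on a dense open subset of $\Omega_1$. The last assertion therefore follows from Theorem 3.1 and its proof.

Let $\rho<n$. The variety $\mathcal T_\rho$ has codimension $2n-1-2\rho$ in the space of Toeplitz matrices. By (F3), each component of
$$Z=\{\omega\in\Omega_1:\ \operatorname{rank}X(\omega)=\rho\}$$
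has dimension at least $2\rho+3-r$. By (F2), it suffices to choose $x=(x_1,\dots,x_r)$ so that the fibre of $T|_Z$ through $\omega_0$ has a tangent space of dimension at most $(2\rho+3-3r)_+$ at $\omega_0$.

On this fibre $p$ is fixed, and (3.2) is linear in $(f,v)$. Differentiating the minors of order $\rho+1$ at $\omega_0$ shows that, for a tangent vector, the block of (3.2) indexed by the zeros of $c$ vanishes. Together with (3.1), this places the tangent space inside the space $V(x)$ of all $(f,v)\in\mathcal P_{n-r}^2$ such that:

* $pG$ takes the same value at all zeros of $c$;
* $(pG)'$ vanishes at all zeros of $c$;
* $q(x_i)=0$ for $i=1,\dots,r$.

Fix a zero $\zeta$ of $c$, and let $\eta$ run over the other $k-1$ zeros. Let $V_1\subset\mathcal P_{n-r}^2$ be defined by
$$f(\zeta)=f'(\zeta)=0,\qquad G(\eta)=G'(\eta)=0\quad\text{for all }\eta .$$
These are $k+1$ Hermite interpolation conditions on $f$, followed by the $k-1$ conditions $v(\eta)=f'(\eta)/\tau'(\eta)$. Since $k\le n-r$, they are independent, and $\dim V_1=2\rho-2r+2$. The map $(f,v)\mapsto q$ is injective. By (F1), we can fix $x_2,\dots,x_r$, none of them a zero of $\tau$, such that
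$$V_2=\{(f,v)\in V_1:\ q(x_2)=\dots=q(x_r)=0\}$$
has dimension $(2\rho+3-3r)_+$.

Put $x_1=\zeta-\varepsilon$ with $\varepsilon\to0$, $\varepsilon\ne0$, and consider unit vectors $(f,v)\in V(x)$. We have $p(\zeta)/p'(\zeta)=\varepsilon+O(\varepsilon^2)$ and $G(\zeta)=q(\zeta)=f(\zeta)$. The equations $(pG)'(\zeta)=0$ and $q(x_1)=0$ give
$$f(\zeta)=-\varepsilon G'(\zeta)+O(\varepsilon^2),\qquad f(\zeta)=\varepsilon q'(\zeta)+O(\varepsilon^2).$$
Hence $f(\zeta)\to0$ and $2f'(\zeta)=G'(\zeta)+q'(\zeta)\to0$.

Also, $(pG)(\eta)=(pG)(\zeta)\to0$ and $(pG)'(\eta)=0$, while $p(\eta)$ stays away from $0$. So $G(\eta)\to0$ and $G'(\eta)\to0$. Every limit of unit vectors of $V(x)$ therefore lies in $V_2$. Applying this to orthonormal bases gives $\dim V(x)\le\dim V_2$ for small $\varepsilon\neq0$, as required. ∎

The matching upper bound rests on the next lemma. Its first two steps adapt the classical deformation argument of Zariski, Arbarello and Cornalba for families of plane curves; see [8, Section 3B]. We give a direct proof.

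**Lemma 3.3.** *Let $1\le r\le\rho<n$. Let $\mathcal Z$ be the set of nonzero triples $N=(A,B,C)\in\mathcal P_\rho^3$ for which*
$$F_1=A+z^nB,\qquad F_2=B+z^nC,$$
*regarded as elements of $\mathcal P_{n+\rho}$, have at least $\rho+r$ common zeros in $\widehat{\mathbb C}$, counted with multiplicity. Then $\dim\mathcal Z\le 2\rho+3-r$.*

*Proof.* The order $\operatorname{ord}_\xi$ of a vector at $\xi\in\widehat{\mathbb C}$ is the least order of its entries. When an element of $\mathcal P_k$ is multiplied by a rational function, orders add, also at $\infty$. We recall that the rational functions whose pole orders are bounded by given nonnegative integers with sum $k$ form a space of dimension $k+1$. We write $\mathbb C^*=\mathbb C\setminus\{0\}$ and $\mu_\xi=\operatorname{ord}_\xi(F_1,F_2)$.

We first dispose of the triples with a zero entry.

* If $B\ne0$ and $AC=0$, then $\rho<n$ gives $\mu_\xi\le\operatorname{ord}_\xi B$ for all $\xi$. So there are at most $\rho$ common zeros, and $N\notin\mathcal Z$.
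* The triples with $B=0$ and $AC=0$ form a set of dimension $\rho+1$.
* If $B=0$ and $AC\ne0$, put $i=\mu_0$, $j=\mu_\infty$ and $k=\sum_{\xi\in\mathbb C^*}\mu_\xi$. Then $A=z^igA_1$ and $C=gC_1$, where $g$ is monic of degree $k$, $A_1\in\mathcal P_{\rho-i-k}$ and $C_1\in\mathcal P_{\rho-j-k}$. This leaves $2\rho+2-(i+j+k)\le\rho+2-r$ parameters.

Now let $ABC\ne0$. Put $\vartheta=z\,d/dz$ and
$$\gamma=(\gamma_1,\gamma_2,\gamma_3)=(A,\ z^nB,\ z^{2n}C),\qquad DN=\big(\vartheta A,\ (\vartheta+n)B,\ (\vartheta+2n)C\big)\in\mathcal P_\rho^3 .$$
Thus $D$ acts on $N$ as $\vartheta$ acts on $\gamma$. Since $\rho<n$, the entries of $\gamma$ are linearly independent. Hence
$$W=\det(N,DN,D^2N)=z^{-3n}\det(\gamma,\vartheta\gamma,\vartheta^2\gamma)\in\mathcal P_{3\rho}$$
is nonzero, and so is the cross product $M=N\times DN\in\mathcal P_{2\rho}^3$.

Fix an irreducible component of $\mathcal Z\cap\{ABC\ne0\}$. On a smooth dense open subset of it, the six nonzero polynomials $A,B,C,F_1,F_2,W$ have constant orders at $0$ and $\infty$, and their zeros in $\mathbb C^*$ have a constant joint pattern of multiplicities. These zeros are then locally holomorphic functions of $N$.

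Let $V\subset\mathcal P_\rho^3$ be the tangent space at a point $N$ of this subset. A dot denotes differentiation along $\dot N\in V$. Let $P$ be any product of integer powers of $z$ and of the six polynomials. Logarithmic differentiation of the factorization of $P$ gives the following property.

$(\ast)$ *The function $\dot P/P$ is regular at $0$ and $\infty$ and has at most simple poles. For each $\xi\in\mathbb C^*$ there is a number $\dot\xi$, independent of $P$, such that $(\dot P+\dot\xi P')/P$ is regular at $\xi$.*

We bound $\dim V$ by means of the linear map
$$\nu:V\to\mathcal P_{3\rho},\qquad\nu(\dot N)=\det(N,DN,\dot N)=M\cdot\dot N .$$
Let $\kappa=\sum_\xi\operatorname{ord}_\xi M$ and $\beta=\sum_\xi\operatorname{ord}_\xi N$, with both sums over $\widehat{\mathbb C}$.

*Step 1: $\dim\operatorname{Ker}\nu\le\kappa+2$.* If $\nu(\dot N)=0$, then
$$\dot N=\lambda N+h\,DN,\qquad\text{that is,}\qquad\dot\gamma=\lambda\gamma+h\,\vartheta\gamma, \tag{3.3}$$
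with unique rational functions $\lambda$ and $h$ depending linearly on $\dot N$. Since $hM=N\times\dot N$, the pole order of $h$ at $\xi$ is at most the nonnegative integer $\operatorname{ord}_\xi M-\operatorname{ord}_\xi N$. So $h$ lies in a space of dimension $\kappa-\beta+1$. If $h=0$, the pole order of $\lambda$ at $\xi$ is at most $\operatorname{ord}_\xi N$, so $\lambda$ lies in a space of dimension $\beta+1$. Adding the two dimensions proves the claim.

*Step 2: $\operatorname{ord}_\xi\nu(\dot N)\ge\operatorname{ord}_\xi M+\mu_\xi$ for all $\xi\in\widehat{\mathbb C}$.* Since $M\cdot N=M\cdot DN=0$, it suffices to add rational multiples of $N$ and $DN$ to $\dot N$ so as to obtain a vector of order at least $\mu_\xi$ at $\xi$.

At $0$ we have $\mu_0=\operatorname{ord}_0(A,B)$, and $\dot N-(\dot C/C)N$ has the required order by $(\ast)$. At $\infty$ we have $\mu_\infty=\operatorname{ord}_\infty(B,C)$, and we use $\dot N-(\dot A/A)N$.

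At $\xi\in\mathbb C^*$ we may work with $\gamma$ in place of $N$. Put $\delta P=\dot P+\dot\xi P'$ and $\lambda=\delta\gamma_2/\gamma_2$, which is regular at $\xi$. Since $\gamma_1+\gamma_2=F_1$ and $\gamma_2+\gamma_3=z^nF_2$,
$$\dot\gamma+\frac{\dot\xi}{z}\,\vartheta\gamma-\lambda\gamma=\big((\delta-\lambda)F_1,\ 0,\ (\delta-\lambda)(z^nF_2)\big).$$
By $(\ast)$, this vector has order at least $\mu_\xi$.

Step 2 prescribes at least $\kappa+\rho+r$ zeros for every element of $\nu(V)$. If $\nu(V)\ne\{0\}$, then Step 1 gives
$$\dim V\le(\kappa+2)+(3\rho+1-\kappa-\rho-r)=2\rho+3-r .$$

*Step 3: if $\nu(V)=\{0\}$, then $\dim V\le\rho+2$.* Now (3.3) holds for all $\dot N\in V$. For $g=z^nB/A$, it gives $\dot g/g=h\,\vartheta g/g$. Since $\rho<n$, the function $\vartheta g/g$ has finite nonzero values at $0$ and $\infty$. By $(\ast)$, $h$ is regular at both points.

Let $\xi\in\mathbb C^*$, and choose $j$ with $\operatorname{ord}_\xi\gamma_j=\operatorname{ord}_\xi N$. The vector $\Gamma=\gamma/\gamma_j$ is regular at $\xi$ and satisfies $\dot\Gamma=h\,\vartheta\Gamma$. Its Wronskian
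$$W_1=\det(\Gamma,\vartheta\Gamma,\vartheta^2\Gamma)=z^{3n}W/\gamma_j^3$$
has order $e_\xi=\operatorname{ord}_\xi W-3\operatorname{ord}_\xi N\ge0$ at $\xi$. Differentiating the determinant gives
$$\frac{\dot W_1}{W_1}=3\,\vartheta h+h\,\frac{\vartheta W_1}{W_1}.$$
Suppose that $h$ has a pole of order $k\ge1$ at $\xi$. The coefficient of $(z-\xi)^{-k-1}$ on the right is then a nonzero constant times $e_\xi-3k$. The left side has at most a simple pole by $(\ast)$. Hence $k=e_\xi/3$.

Put $\beta^*=\sum_{\xi\in\mathbb C^*}\operatorname{ord}_\xi N$. Since $W\in\mathcal P_{3\rho}$, we have $\sum_{\xi\in\mathbb C^*} e_\xi/3\le\rho-\beta^*$. So $h$ lies in a space of dimension at most $\rho-\beta^*+1$. If $h=0$, then $\lambda=\dot A/A$ is regular at $0$ and $\infty$, and as in Step 1 it lies in a space of dimension $\beta^*+1$. Therefore $\dim V\le\rho+2$.

Since $r\le\rho$, each of the bounds obtained is at most $2\rho+3-r$. ∎

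**Theorem 3.4.** *Let $1\le r\le\rho<n$. The complex $n\times n$ Toeplitz matrices of rank $r$ that have a Toeplitz $\{1\}$-inverse of rank $\rho$ form a set of dimension*
$$\dim\mathcal G_{r,\rho}=\min\{2r,\ 2\rho+3-r\}.$$

*Proof.* By Lemma 3.2, it remains to prove $\dim\mathcal G_{r,\rho}\le2\rho+3-r$. The matrices with $n$-cyclic $p$ contribute dimension at most $r+1$ and can be ignored. For any other $T\in\mathcal G_{r,\rho}$, Corollary 2.3 gives $\omega=(p,u,v)\in\Omega$ with $T=T(\omega)$ and $\operatorname{rank}X(\omega)=\rho$.

Let $s=p(u-z^nv)=\sum s_kz^k$. The Hankel matrix $X(\omega)J_n=(s_{i+j+1})$ has rank $\rho<n$. By (2.1), applied to this matrix, there are $b_0,\dots,b_\rho$, not all zero, with
$$\sum_{j=0}^\rho b_js_{k+j+1}=0,\qquad 0\le k\le 2n-2-\rho .$$
Put $b=\sum_j b_jz^{\rho-j}\in\mathcal P_\rho$. The coefficients of $bs$ in degrees $\rho+1,\dots,2n-1$ vanish, so $bs=A-z^{2n}C$ with $A,C\in\mathcal P_\rho$.

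Let $B=bpv-z^nC$. Then $z^nB=bpu-A$ has degree at most $n+\rho$, so $B\in\mathcal P_\rho$. We have obtained
$$A+z^nB=bp\,u,\qquad B+z^nC=bp\,v. \tag{3.4}$$
Since $0\neq bp\in\mathcal P_{\rho+r}$ and $(u,v)\neq(0,0)$, the triple $(A,B,C)$ belongs to the set $\mathcal Z$ of Lemma 3.3.

Given this triple up to a scalar, (3.4) leaves only finitely many choices for $b$, $p$ and the pair $(u,v)$, each up to a scalar. These data determine $T$ up to a scalar. Both the set of matrices under consideration and $\mathcal Z$ are invariant under nonzero scalar multiplication. Hence the dimension of the former is at most $\dim\mathcal Z\le2\rho+3-r$. ∎

**Corollary 3.5.** *Let $1\le r<n$, and let $T$ be a generic complex $n\times n$ Toeplitz matrix of rank $r$.*

*(a) If $3r\le2n+2$, the ranks of the Toeplitz $\{1\}$-inverses of $T$ are exactly the integers $\rho$ with*
$$\max\Big\{r,\ \Big\lceil\frac{3(r-1)}2\Big\rceil\Big\}\le\rho\le n .$$

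*(b) $T$ has a Toeplitz $\{1,2\}$-inverse if and only if $r\le3$. For $r\ge3$, the matrices in $\mathcal T_r$ that have one form a set of dimension $r+3$.*

*Proof.* By Theorem 3.4, for $r\le\rho<n$ we have $\dim\mathcal G_{r,\rho}=2r$ if and only if $2\rho\ge3(r-1)$. By Lemma 3.2, $\dim\mathcal G_{r,n}=2r$ when $3r\le2n+2$. This proves (a). Part (b) is the case $\rho=r$ of Theorem 3.4. ∎

## 4. Examples

We give two exact examples, one for the formula and one for the obstruction.

### 4.1. An inverse obtained from the formula

Let $T=(i-j)\in\mathbb C^{3\times3}$. Then $r=2$, $\ell(z^k)=2-k$ and $p=(z-1)^2$. The polynomial $q=z+z^3$ satisfies $\ell(q)=0$ and $q(1)\ne0$. It is therefore a second characteristic polynomial, and it has the form (2.5) with $u=z$ and $v=1$. We find
$$p\,(u-z^3v)=z-2z^2+2z^4-z^5,$$
so that
$$T=\begin{pmatrix}0&-1&-2\\1&0&-1\\2&1&0\end{pmatrix},\qquad X_0=\begin{pmatrix}0&-2&1\\2&0&-2\\-1&2&0\end{pmatrix}.$$
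Here $\operatorname{tr}(TX_0)=-4$, and direct multiplication confirms that $TX_0T=-2T$.

### 4.2. Bordered circulants

Let $n\ge4$, and let $T\in\mathbb C^{n\times n}$ be a Toeplitz matrix whose entries $a_k$ have period $n-1$. Its leading principal submatrix $S$ of order $n-1$ is a circulant, which we assume to be invertible. Then $r=n-1$, and $p=z^{n-1}-1$ is not $n$-cyclic.

Let $g$ be the remainder of a second characteristic polynomial modulo $p$, identified with its coefficient vector. The equations $\ell(z^ig)=0$ for $0\le i\le r-2$ say that $Sg$ vanishes outside row $1$. So $g$ is a nonzero multiple of column $1$ of $S^{-1}$. The remainders of the polynomials (2.5) are exactly the elements of $\mathcal P_2$. By Theorem 2.2, *$T$ has a Toeplitz $\{1\}$-inverse if and only if the circulant $S^{-1}$ is cyclically tridiagonal.*

For instance, the symmetric $5\times5$ Toeplitz matrix with first row $(0,0,1,0,0)$ has $S^{-1}=S$, and hence has no Toeplitz $\{1\}$-inverse. By Theorem 2.4, there is no singular square example of smaller order.

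The test matrices used in [2], which come from [14], are also of this type. Their circulant $S$ has first column $(1,\frac12,\dots,\frac1{n-1})^{\mathrm T}$. For $n\ge6$, rows $2,3,4$ and columns $0,1,2$ of $S$ form a nonsingular Cauchy matrix, so $g\notin\mathcal P_2$. These matrices therefore have no Toeplitz $\{1\}$-inverse when $n\ge6$.

## 5. Conclusions

We have characterized the complex rank-deficient Toeplitz matrices that have a Toeplitz $\{1\}$-inverse. Outside the cyclic cases, the condition is a gap in the second characteristic polynomial, and the inverse is obtained from the two characteristic polynomials by one polynomial multiplication and a normalization. Such an inverse exists for all matrices of rank up to about one half of the smaller dimension, and for generic matrices of rank up to about two thirds of it.

For a generic $n\times n$ Toeplitz matrix of rank $r$ with $3\le r\le(2n+2)/3$, the least rank of a Toeplitz $\{1\}$-inverse is $\lceil3(r-1)/2\rceil$. Our results on the rank of the inverse concern square matrices only. We have not determined the corresponding least rank for rectangular matrices.
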